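# An integral test for strong convergence to common solutions of asymptotically pseudocontractive fixed point problems in the intermediate sense, monotone inclusions and mixed equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tianchai approximated the nearest common solution of a cocoercive inclusion, a mixed equilibrium problem, and the fixed point problems for countably many uniformly continuous asymptotically $\kappa$-strict pseudocontractions in the intermediate sense, where $\kappa<1$. We let the constant $\kappa_n\le1$ depend on the iterate, and replace strictness by an integral test on the trade-off between the multiplicative and additive errors. Under this test, a new shrinking projection scheme converges strongly for continuous mappings, a continuous monotone operator and a nonempty, possibly unbounded, solution set. The assumptions on the equilibrium problem are unchanged.

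On general closed convex domains, the test gives two sharp thresholds. For additive errors $\tau_n\to0$, the threshold is $\liminf\tau_n/(1-\kappa_n)=0$. For errors $o(1)\|x-y\|\omega(\|x-y\|)$ with $\kappa_n=1$ and a regular modulus $\omega$, it is $\int_0^1\omega(r)^2\,dr/r<\infty$. Beyond either threshold, a nearest fixed point need not exist.

**MSC:** 47H05; 47H09; 47H10; 47J25

**Keywords:** pseudocontraction in the intermediate sense; square Dini condition; shrinking projection; mixed equilibrium; strong convergence

## 1 Introduction

In what follows, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. We write $F(T)$ for the fixed point set of $T:C\to C$. Our mappings satisfy

$$\|T^nx-T^ny\|^2\le(1+\gamma_n)\|x-y\|^2+\kappa_n\|(I-T^n)x-(I-T^n)y\|^2+\tau_n\tag{1.1}$$

for all $x,y\in C$ and $n\in\mathbb N$, where $\kappa_n\in[0,1]$ and $\{\gamma_n\},\{\tau_n\}$ are nonnegative null sequences. Such a mapping is called

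(i) *asymptotically $\kappa$-strictly pseudocontractive in the intermediate sense* [2] if $\kappa_n\equiv\kappa<1$;

(ii) *asymptotically pseudocontractive in the intermediate sense* [3] if $\kappa_n\equiv1$;

(iii) *asymptotically pseudocontractive* [4] if $\kappa_n\equiv1$ and $\tau_n\equiv0$.

For $\Phi:C\times C\to\mathbb R$ and $\varphi:C\to\mathbb R\cup\{+\infty\}$, the *mixed equilibrium problem* has the solution set

$$\mathrm{MEP}(\Phi,\varphi)=\{x\in C:\Phi(x,y)+\varphi(y)\ge\varphi(x)\ \ \forall y\in C\}.$$

We use the customary assumptions.

(E1) The function $\varphi$ is proper, convex and lower semicontinuous. The bifunction satisfies $\Phi(x,x)=0$ and $\Phi(x,y)+\Phi(y,x)\le0$. It is weakly upper semicontinuous in $x$, and convex and lower semicontinuous in $y$.

(E2) Either $C$ is bounded, or for all $x\in C$ and $r>0$ there is $y\in C$ such that $\Phi(z,y)+\varphi(y)-\varphi(z)+r^{-1}\langle y-z,z-x\rangle<0$ for all $z\in C$ outside some bounded set.

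For $B:H\to H$ and a maximal monotone $M:H\to2^H$, put $VI(H,B,M)=\{x:0\in Bx+Mx\}$ and $J_{M,\lambda}=(I+\lambda M)^{-1}$.

The hybrid method of Nakajo and Takahashi [5] and its shrinking version [6] enforce strong convergence by projections. Sahu, Xu and Yao [2] applied the hybrid method to class (i), and Ezeora and Shehu [7] treated infinite families. Tianchai [1] added the other two problems.

**Theorem T.** *Let $C=H$, assume* (E1) *and* (E2), *let $B$ be cocoercive and let $M$ be maximal monotone. Let $T_1,T_2,\dots$ be uniformly continuous mappings of class* (i). *If*

$$\Omega=\bigcap_{i=1}^\infty F(T_i)\cap VI(H,B,M)\cap\mathrm{MEP}(\Phi,\varphi)\tag{1.2}$$

*is nonempty and bounded, then the scheme* [1, (3.1)], *with the parameters specified there, converges strongly to $P_\Omega x_1$.*

For class (i), Ge [8] and Ge, Yu and Zhao [9] relaxed boundedness assumptions. Zhou [10], Qin, Cho and Kim [3], and Tianchai [11] reached $\kappa_n=1$ by assuming that all iterates have a common Lipschitz constant. Recent hybrid schemes also accommodate continuous monotone operators [12].

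We ask how large the error in (1.1) may be when neither strictness nor a Lipschitz bound is available. The answer depends on how quickly the additive error decreases when the multiplicative error is allowed to grow.

**Definition 1.1.** Let $T$ satisfy (1.1). For $\gamma\ge0$, let $e_n(\gamma)\in[0,\infty]$ be the least number that can replace $\tau_n$ in (1.1) when $\gamma_n$ is replaced by $\gamma$. Thus $e_n$ is nonincreasing and $e_n(\gamma_n)\le\tau_n$. We say that $T$ satisfies the *integral test* if

$$\liminf_{n\to\infty}\int_1^{1/(1-\kappa_n)}e_n(\gamma)\,d\gamma=0,\tag{D}$$

where the upper limit is $\infty$ when $\kappa_n=1$.

Corollary 3.3 shows that (D) holds for class (i) and for the uniformly Lipschitzian members of class (ii). It also holds when

$$\langle T^nx-T^ny,x-y\rangle\le(1+\varepsilon_n)\|x-y\|^2+\varepsilon_n\|x-y\|\,\omega(\|x-y\|),\qquad 0\le\varepsilon_n\to0,\tag{1.3}$$

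where $\omega\ge0$ is bounded and nondecreasing and $\int_0^1\omega(r)^2\,dr/r<\infty$. Errors governed by a gauge function appear, in the nonexpansive setting, in [13].

**Example 1.2.** On $[0,1]^3$ let $T(a,s,t)=(\sqrt{1-a^2},\,s/2,\,(t+\sqrt s)/2)$. The first coordinate is a decreasing involution. The other two coordinates of $T^n$ are $2^{-n}s$ and $2^{-n}t+c_n\sqrt s$, where $0<c_n\to0$. Hence (1.3) holds with $\omega(r)=\min\{\sqrt r,2\}$.

Comparing $(a,h,h)$ with $(a,0,0)$ as $h\downarrow0$ shows that $T$ is not in class (iii) and that no iterate is Lipschitzian. Nor is $T$ in class (i): letting $n\to\infty$ through odd integers would make $\sqrt{1-a^2}$ a strict pseudocontraction, hence Lipschitzian.

Theorem 3.1 obtains the conclusion of Theorem T, by a new scheme, for all continuous mappings satisfying (1.1) and (D). It requires neither boundedness of $\Omega$ nor cocoercivity of $B$. Theorem 3.4 proves that the two thresholds in the abstract are sharp. Its examples are defined on bounded convex sets, and we do not decide whether such examples exist with $C=H$.

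The main difficulty is that the errors destroy monotonicity of $I-T^n$, so Minty's existence theorem [14] is unavailable. Lemma 2.5 replaces it. We solve regularized equations in an averaged sense at successively finer scales, and show that the resulting errors add in squares.

## 2 Preliminaries

We first record two known results.

**Lemma 2.1** (see [15], and [1, Lemma 2.3]). *Under* (E1) *and* (E2), *for each $x\in C$ there is a unique $Ux\in C$ such that*

$$\Phi(Ux,y)+\varphi(y)-\varphi(Ux)+\langle y-Ux,Ux-x\rangle\ge0\quad\forall y\in C.$$

*The mapping $U$ is nonexpansive, and $F(U)=\mathrm{MEP}(\Phi,\varphi)$ is closed and convex.*

**Lemma 2.2** (see [16]). *Let $M$ be maximal monotone. Its graph is closed, and $J_{M,\lambda}x\to P_{\overline{\operatorname{dom}M}}\,x$ as $\lambda\downarrow0$. If $B:H\to H$ is monotone and continuous, then $B+M$ is maximal monotone, so $VI(H,B,M)$ is closed and convex.*

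In Lemmas 2.3–2.5, $S:C\to C$ is continuous, $A=I-S$ and $\kappa\in[0,1]$. We assume

$$2\langle Ax-Ay,x-y\rangle\ge(1-\kappa)\|Ax-Ay\|^2-\gamma\|x-y\|^2-e(\gamma)\tag{2.1}$$

for $x,y\in C$ and $\gamma\ge0$, where $e\ge0$ is nonincreasing and $e(1)<\infty$. For $S=T^n$, $\kappa=\kappa_n$ and $e=e_n$, this is the inequality defining $e_n$, with the square expanded.

A *mean* is an element $E$ of the closed convex hull, in $H\times H\times\mathbb R^2$, of the *point means*

$$j(x)=(x,Ax,\langle Ax,x\rangle,\|x\|^2),\qquad x\in C.$$

If $f=\ell\circ j$ with $\ell$ continuous and affine, put $E[f]=\ell(E)$. If $f\ge0$ on $C$, then $E[f]\ge0$. In particular, the value does not depend on the choice of $\ell$. We use the same notation for $H$-valued $\ell$.

The *centre* of $E$ is $(z,a)=(E[x],E[Ax])\in C\times H$. For $\mu\ge0$, set

$$d_\mu(E)=E[\langle Ax,x-z\rangle]+\mu E[\|x-z\|^2].$$

This quantity is nondecreasing in $\mu$ and vanishes for point means.

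**Lemma 2.3.** *Any means $E,E'$ with centres $(z,a),(z',a')$ satisfy*

$$2\langle a-a',z-z'\rangle\ge(1-\kappa)\|a-a'\|^2-\gamma\|z-z'\|^2-e(\gamma)-2d_{\gamma/2}(E)-2d_{\gamma/2}(E').\tag{2.2}$$

*Proof.* In (2.1), bound $\|Ax-Ay\|^2$ below by $2\langle Ax-Ay,a-a'\rangle-\|a-a'\|^2$. Apply $E$ in the variable $x$ and then $E'$ in the variable $y$, using

$$E[\langle Ax-b,x-y\rangle]=E[\langle Ax,x-z\rangle]+\langle a-b,z-y\rangle$$

and $E[\|x-y\|^2]=E[\|x-z\|^2]+\|z-y\|^2$. ∎

Given $\mu\ge1$ and $c\in C$, put $Gx=Ax+\mu(x-c)$. A mean $E$ is an *$\varepsilon$-solution of $(\mu,c)$* if

$$\|E[Gx]\|\le\varepsilon,\qquad E[\langle Gx,x-c\rangle]\le\varepsilon.$$

For $\varepsilon=0$ we call it a *solution*. Every mean satisfies

$$E[\langle Gx,x-y\rangle]=d_\mu(E)+\langle E[Gx],z-y\rangle\qquad(y\in H).\tag{2.3}$$

Thus $E$ is a solution exactly when $a=\mu(c-z)$ and $d_\mu(E)\le0$. For such a mean, its $d$-term in (2.2) may be omitted whenever $\gamma\le2\mu$.

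The next procedure is of bundle type. Averaging graph points in this way is familiar for monotone operators; see [17].

**Lemma 2.4.** *Let $0<\varepsilon\le1$, $K\ge\|Ac\|^2+e(1)/2$ and $t=(K+1)/\varepsilon^2$. Starting from $w_1=c$, let $(g_k,s_k)$ minimize $s+\frac t2\|g\|^2$ over*

$$\operatorname{conv}\{(Gw_l,\langle Gw_l,w_l-c\rangle):l\le k\}.$$

*Stop if $s_k+t\|g_k\|^2\le\varepsilon$, and otherwise put $w_{k+1}=P_C(c-tg_k)$.*

(1) *The procedure stops. The convex combination of the $j(w_l)$ with the final weights is an $\varepsilon$-solution of $(\mu,c)$.*

(2) *The $1$-solutions form a bounded set. Every sequence of $\varepsilon_k$-solutions with $\varepsilon_k\to0$ has a weak cluster point, and each such point is a solution. In particular, solutions exist.*

*Proof.* By (2.1) with $\gamma=1$,

$$\langle Gx,x-c\rangle\ge\tfrac12\|x-c\|^2-\|Ac\|\|x-c\|-\tfrac12e(1)\ge\tfrac14\|x-c\|^2-K.\tag{2.4}$$

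(1) Suppose that the procedure never stops. The minimum values $m_k$ are nonincreasing and at least $-K$. Optimality gives $m_l-m_k\ge\frac t2\|g_l-g_k\|^2$ for $l\le k$. Hence $\{g_k\}$ converges, and so do $\{w_k\}$ and $\{Gw_k\}$.

The first-order optimality condition, tested at the $k$th vertex, reads

$$s_k+t\|g_k\|^2\le\langle Gw_k,w_k-c+tg_k\rangle.$$

We have $Gw_k=(1+\mu)(w_k-v)$ with $v=(Sw_k+\mu c)/(1+\mu)\in C$. The projection inequality therefore gives $\langle Gw_k,w_k-c+tg_{k-1}\rangle\le0$ for $k\ge2$. Consequently,

$$s_k+t\|g_k\|^2\le t\langle Gw_k,g_k-g_{k-1}\rangle\to0,$$

a contradiction. At termination, $s_k\le\varepsilon$ and $t\|g_k\|^2\le K+1$, as required.

(2) For a $1$-solution, (2.4) bounds $E[\|x-c\|^2]$ and shows that $E[\langle Gx,x-c\rangle]\in[-K,1]$. Together with $\|E[Gx]\|\le1$, this bounds all four coordinates of $E$. The set of $\varepsilon$-solutions is closed and convex, hence weakly closed. The remaining assertions follow. ∎

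We may therefore define the finite number

$$V(\mu,c)=\sup\{\|a\|^2:(z,a)\text{ is the centre of a solution of }(\mu,c)\}.$$

Let $\sigma$ be the sum of $2^ke(2^k)$ over all integers $k\ge0$ with $2^k(1-\kappa)\le1$. Since $e$ is nonincreasing,

$$\sigma\le e(1)+2\int_1^{1/(1-\kappa)}e(\gamma)\,d\gamma.\tag{2.5}$$

The following lemma converts means into actual points. Successive quadratic perturbations occur in the Borwein–Preiss principle [18], and doubling their weights occurs in recursive regularization [19]. Here an additional averaging argument removes the first-order loss at each doubling.

**Lemma 2.5.** *Suppose that $\sigma<\infty$. For every $c\in C$ and $\delta>0$ there is $y\in C$ with*

$$\|y-c\|\le\sqrt{V(1,c)}+2\sqrt\sigma,\qquad\|Ay\|\le2\sqrt{V(1,c)+9\sigma+\delta}.$$

*Proof.* We first establish a doubling step. Let $(y_0,a^*)$ be the centre of a solution of $(\mu,c)$, let $r=\sqrt{e(\mu)/\mu}$, and let $\eta>0$. We claim that some $c'\in C$ satisfies

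$$V(2\mu,c')\le V(\mu,c)+9\mu e(\mu)+\eta,\tag{2.6}$$

and that the centre $(y',b)$ of every solution of $(2\mu,c')$ satisfies $\|y'-y_0\|\le r$.

Consider $c'=(c+y)/2$, where $y\in C$ and $\|y-y_0\|\le r$. Let $(y',b)$ be the centre of a solution of $(2\mu,c')$. With $h=y-y_0$ and $h'=y'-y_0$, we have $b-a^*=\mu(h-2h')$. Inequality (2.2) with $\gamma=\mu$ gives

$$3\|h'\|^2\le2\langle h,h'\rangle+r^2\le\|h\|^2+\|h'\|^2+r^2.$$

Therefore

$$\|y'-y_0\|\le r,\qquad\|b-a^*\|^2\le9\mu^2r^2=9\mu e(\mu).\tag{2.7}$$

Suppose that (2.6) fails for every such $c'$. By (2.7), we can recursively choose solutions $E_i$ of $(2\mu,(c+y_i)/2)$, $i\ge0$, whose centres $(y_{i+1},b_i)$ satisfy

$$\|y_{i+1}-y_0\|\le r,\qquad\|b_i\|^2>V(\mu,c)+9\mu e(\mu)+\eta.$$

The function $L(b)=\|b\|^2-\|b-a^*\|^2$ is affine, and (2.7) gives

$$L(b_i)>V(\mu,c)+\eta.\tag{2.8}$$

Put $h_i=y_i-y_0$, and let $G$ be the operator associated with $(\mu,c)$. Then $E_i[Gx]=\mu(h_i-h_{i+1})$. Since $d_\mu(E_i)\le d_{2\mu}(E_i)\le0$, identity (2.3) yields

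$$E_i[\langle Gx,x-y_0\rangle]\le\mu\langle h_i-h_{i+1},h_{i+1}\rangle\le\tfrac\mu2(\|h_i\|^2-\|h_{i+1}\|^2).$$

Both expressions telescope, and $h_0=0$. Thus $\bar E_N=N^{-1}\sum_{i<N}E_i$ satisfies

$$\|\bar E_N[Gx]\|\le\mu r/N,\qquad\bar E_N[\langle Gx,x-c\rangle]\le\mu r\|y_0-c\|/N.$$

By Lemma 2.4(2), a weak cluster point of these averages solves $(\mu,c)$. By (2.8), its centre $(z,a)$ satisfies $\|a\|^2\ge L(a)\ge V(\mu,c)+\eta$. This contradicts the definition of $V$ and proves the claim.

Next, start with a solution of $(1,c)$ and apply the doubling step repeatedly, with $\eta=2^{-k-1}\delta$ at $\mu=2^k$. We obtain solutions at the levels $2^k$, with centres $(z_k,a_k)$. We have $\|z_0-c\|\le\sqrt{V(1,c)}$. For every $k$ occurring in the sum $\sigma$,

$$\|z_{k+1}-z_k\|\le2^{-k}\sqrt\sigma,\qquad\|a_k\|\le\alpha:=\sqrt{V(1,c)+9\sigma+\delta}.$$

In particular, these $z_k$ satisfy the required distance bound.

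If $\kappa<1$, take the largest such $k$. Apply (2.2) with $\gamma=2^k$ to the $k$th solution and the point mean $j(z_k)$. This gives

$$\|a_k-Az_k\|^2\le\frac{e(2^k)}{1-\kappa}\le2^{k+1}e(2^k)\le2\sigma.$$

Hence $y=z_k$ satisfies $\|Ay\|\le2\alpha$.

If $\kappa=1$, then $z_k$ converges to some $y\in C$. Put $v_k=z_k-2^{-k}Az_k\in C$. Apply (2.2) with $\gamma=2^k$ to the $k$th solution and $j(v_k)$, and multiply by $2^k$:

$$2\langle a_k-Av_k,Az_k\rangle\ge-\|Az_k\|^2-2^ke(2^k).$$

By continuity, $Az_k\to Ay$ and $Av_k\to Ay$. Also $2^ke(2^k)\to0$, since $\sigma<\infty$. We obtain $\|Ay\|^2\le2\alpha\|Ay\|$, which finishes the proof. ∎

Now let $T$ satisfy (1.1), and write $A_n=I-T^n$. For large $n$ we have $\gamma_n\le1$, so $e_n(1)\le\tau_n$. Let $V_n$ and $\sigma_n$ be the quantities associated with $A_n$. A sequence of means $E_n$ for $A_n$ *settles at* $p$ if its centres tend to $(p,0)$ and $\limsup d_1(E_n)\le0$.

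**Lemma 2.6.** *Let $T$ be continuous and satisfy* (1.1) *and* (D).

(1) *If means $E_n$, defined for all large $n$, settle at $w$, then $Tw=w$.*

(2) *The set $F(T)$ is closed and convex.*

*Proof.* We begin with the following observation.

$(*)$ *If two sequences of means settle at $p$ and $p'$ along an infinite set $N\subset\mathbb N$, then $V_n(1,c)\to0$ along $N$ for each $c\in[p,p']$.*

Let $(c-b_n,b_n)$ be the centre of any solution of $(1,c)$ for $A_n$. Comparing it with the first sequence by (2.2), with $\gamma=\gamma_n$, gives

$$\|b_n\|^2\le\langle b_n,c-p\rangle+o(1)(1+\|b_n\|^2).$$

The same holds with $p'$. A convex combination of the two inequalities cancels the inner products. Thus $b_n\to0$ for every choice of solutions, which proves $(*)$.

(1) By (D) and (2.5), there is an infinite set $N$ along which $\sigma_n\to0$. Let $W$ be the set of $z\in C$ for which there are $y_n\in C$ with $y_n\to z$ and $T^ny_n\to z$ along $N$. For such points, the means $j(y_n)$ settle at $z$ along $N$. Hence $(*)$ and Lemma 2.5 show that $W$ is convex. With $p=p'=w$, they also show that $w\in W$.

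Let $z\in W$, with $y_n$ as above. Continuity gives $Ty_n\to Tz$ and $T^n(Ty_n)=T(T^ny_n)\to Tz$. Thus $Tz\in W$ and $A_{n+1}y_n\to z-Tz$. Apply (2.2) for $A_{n+1}$, with $\gamma=\gamma_{n+1}$, to $E_{n+1}$ and the point mean at $y_n$. In the limit,

$$\langle z-Tz,z-w\rangle\ge0\qquad\forall z\in W.$$

Take $z=w+t(Tw-w)\in W$, divide by $t$ and let $t\downarrow0$. This yields $-\|Tw-w\|^2\ge0$.

(2) Closedness follows from continuity. Let $c$ lie between two fixed points. Applying $(*)$ to their point means shows that solutions of $(1,c)$ for $A_n$ settle at $c$ along the whole sequence. By (1), $Tc=c$. ∎

## 3 Main results

**Theorem 3.1.** *Assume* (E1) *and* (E2). *Let $M$ be maximal monotone, and let $B:H\to H$ be monotone and continuous. For each $i\in\mathbb N$, let $T_i:C\to C$ be continuous and satisfy* (1.1) *and* (D), *with sequences $\kappa_{n,i},\gamma_{n,i},\tau_{n,i}$. Suppose that the set $\Omega$ in* (1.2) *is nonempty.*

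*Choose $x_1\in C$ and put $I_n=\{i\le n:\gamma_{n,i}\le1/2\}$. Given $x_n$, apply the procedure of Lemma 2.4, for each $i\in I_n$, with*

$$S=T_i^n,\quad\mu=1,\quad c=x_n,\quad\varepsilon=1/n,\quad K=\|x_n-T_i^nx_n\|^2+\tau_{n,i}.$$

*Call the resulting mean $E_{n,i}$, and set*

$$\begin{cases}y_{n,i}=E_{n,i}[x],\quad\theta_{n,i}=12(\gamma_{n,i}+\tau_{n,i}+1/n),&i\in I_n,\\ v_{n,k}=J_{M,1/k}(x_n-k^{-1}Bx_n),&k\le n,\\ b_{n,k}=k(x_n-v_{n,k})-Bx_n+Bv_{n,k},&k\le n.\end{cases}$$

*For $R\in\mathbb N$, let $C_n(R)$ consist of the points $z\in C$ with $\|z-x_1\|\le R$ such that, for every $m\le n$,*

$$\begin{cases}\|y_{m,i}-z\|^2\le\|x_m-z\|^2+R^2\theta_{m,i},&i\in I_m,\\ \langle b_{m,k},z-v_{m,k}\rangle\le0,&k\le m,\\ \|Ux_m-z\|\le\|x_m-z\|.\end{cases}\tag{3.1}$$

*Finally, put*

$$R_n=\min\{R\in\mathbb N:C_n(R)\ne\emptyset\},\qquad x_{n+1}=P_{C_n(R_n)}x_1.$$

*Then the scheme is well defined, each step uses finitely many evaluations, and $x_n\to P_\Omega x_1$ strongly.*

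*Proof.* By Lemmas 2.1, 2.2 and 2.6(2), $\Omega$ is closed and convex. Put $q=P_\Omega x_1$, and let $R^*$ be the least positive integer with $R^*\ge\|q-x_1\|$. The inner procedures stop by Lemma 2.4. Each inequality in (3.1) is equivalent to an affine inequality in $z$, so $C_n(R)$ is closed and convex.

First, we show that the scheme is well defined. Suppose that $\|x_m-x_1\|\le R^*$ for all $m\le n$. We claim that $q\in C_n(R^*)$.

The third inequality of (3.1) holds at $q$ by Lemma 2.1. The second holds by monotonicity, because $b_{m,k}\in(B+M)v_{m,k}$. For the first, write $A=I-T_i^m$, $Gx=Ax+x-x_m$, $\gamma=\gamma_{m,i}$ and $\tau=\tau_{m,i}$. Since $Aq=0$, (2.1) gives

$$2\langle Gx,x-q\rangle\ge(1-\gamma)\|x-q\|^2-\|x_m-q\|^2-\tau\qquad(x\in C).$$

Applying $E_{m,i}$, we obtain

$$(1-\gamma)\|y_{m,i}-q\|^2\le\|x_m-q\|^2+\tau+\tfrac2m(1+\|x_m-q\|).$$

Now $(1-\gamma)^{-1}\le1+2\gamma\le2$ and $\|x_m-q\|\le2R^*$. Therefore

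$$\|y_{m,i}-q\|^2\le\|x_m-q\|^2+(R^*)^2\theta_{m,i}.$$

This proves the claim. It follows that $R_n\le R^*$ and $\|x_{n+1}-x_1\|\le R^*$. By induction, these statements hold for every $n$.

Next, we show that $\{x_n\}$ converges. Since $C_{n+1}(R)\subset C_n(R)$, the integers $R_n$ are nondecreasing. They are therefore eventually equal to some $R\le R^*$. For large $n$ and $m\ge n$, the projection inequality gives

$$\|x_{m+1}-x_{n+1}\|^2\le\|x_{m+1}-x_1\|^2-\|x_{n+1}-x_1\|^2.$$

The distances $\|x_n-x_1\|$ are bounded and eventually nondecreasing, so $\{x_n\}$ is Cauchy. Its limit $w$ belongs to every $C_n(R)$.

Next, we show that $T_iw=w$. For fixed $i$, we have $i\in I_n$ for all large $n$. Taking $z=w$ in (3.1) gives $y_{n,i}\to w$. Let $(y_{n,i},a_{n,i})$ be the centre of $E_{n,i}$. The definition of a $1/n$-solution and (2.3) give

$$\|a_{n,i}\|\le\tfrac1n+\|y_{n,i}-x_n\|,\qquad d_1(E_{n,i})\le\tfrac1n(1+\|y_{n,i}-x_n\|).$$

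Thus these means settle at $w$, and Lemma 2.6(1) applies.

Next, we show that $w$ solves the other two problems. By (3.1), $Ux_n\to w$. Hence $Uw=w$, that is, $w\in\mathrm{MEP}(\Phi,\varphi)$.

Put $v_k=J_{M,1/k}(w-k^{-1}Bw)$. Letting $n\to\infty$ in $\langle b_{n,k},w-v_{n,k}\rangle\le0$ gives

$$k\|w-v_k\|\le\|Bw-Bv_k\|.\tag{3.2}$$

Since $\|v_k-J_{M,1/k}w\|\le\|Bw\|/k$, Lemma 2.2 shows that $\{v_k\}$ converges. The right side of (3.2) is therefore bounded, so $v_k\to w$. Using (3.2) again, we get $k(w-v_k)\to0$. As $k(w-v_k)-Bw\in Mv_k$, closedness of the graph gives $-Bw\in Mw$.

Finally, $w\in\Omega$ and $\|w-x_1\|\le R$, which forces $R=R^*$. Thus $q\in C_n(R_n)$ for large $n$, and $\|w-x_1\|\le\|q-x_1\|$. Hence $w=q$. ∎

**Remark 3.2.**

1. The scheme uses $\gamma_{n,i}$ and $\tau_{n,i}$. It does not use $\kappa_{n,i}$, the functions $e_n$, or the subsequence in (D). Unlike the scheme of [1], it needs neither infinitely many constraints per step nor the number $\sup_{z\in\Omega}\|x_n-z\|$. In exchange, it has a finite inner procedure, for whose length we give no bound. The pairs $(v_{n,k},b_{n,k})$ come from Tseng's splitting [20].

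2. If $\dim H<\infty$, condition (D) can be omitted. Indeed, for $\mu=1$, (2.4) and the existence theorem for continuous coercive variational inequalities [21, Chapter I] give $y\in C$ with $\langle Gy,x-y\rangle\ge0$ for all $x\in C$. Taking $x=(Sy+c)/2$ gives $Gy=0$, so $\|Ay\|=\|y-c\|\le\sqrt{V(1,c)}$. This replaces Lemma 2.5, whose application was the only use of (D).

We now give explicit forms of the test, with the conventions $0/0=0$ and $a/0=\infty$ for $a>0$.

**Corollary 3.3.** *In Theorem 3.1, the requirements* (1.1) *and* (D) *are met by every mapping of one of the following kinds.*

(a) *It satisfies* (1.1), *and $\liminf\tau_n/(1-\kappa_n)=0$.*

(b) *It satisfies* (1.1) *with $\kappa_n\equiv1$, each $T^n$ is $L_n$-Lipschitzian, and $\liminf L_n\tau_n=0$.*

(c) *It satisfies* (1.3), *where $\omega$ is nondecreasing, $0\le\omega\le L$, and $\int_0^1\omega(r)^2\,dr/r<\infty$. Here one takes $\kappa_n=1$, $\gamma_n=3\varepsilon_n$ and $\tau_n=L^2\varepsilon_n$.*

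*In particular, Theorem 3.1 applies to every problem covered by Theorem T.*

*Proof.* For large $n$, we have $e_n\le\tau_n$ on $[1,\infty)$. This proves (a).

When $\kappa_n=1$,

$$e_n(\gamma)=\sup_{x,y\in C}\{2\langle T^nx-T^ny,x-y\rangle-(2+\gamma)\|x-y\|^2\}.$$

In case (b), this vanishes for $\gamma\ge2L_n$, so the integral in (D) is at most $2L_n\tau_n$ for large $n$.

In case (c), the bound $2r\omega(r)\le r^2+L^2$ gives (1.1). For $\varepsilon_n\le1/4$ and $\gamma\ge1$,

$$e_n(\gamma)\le\sup_{r\ge0}\{2\varepsilon_nr\omega(r)-\gamma r^2/2\}\le2\varepsilon_n^2\,\omega(L/\gamma)^2/\gamma,$$

because only $r\le L/\gamma$ can give a positive value. Hence $\int_1^\infty e_n\le2\varepsilon_n^2\int_0^L\omega(r)^2\,dr/r\to0$. ∎

The next theorem shows that (a) and (c) cannot be weakened by changing the algorithm, even for uniformly continuous mappings. Its device of restoring missing norm recalls Kakutani's fixed point free map [22].

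**Theorem 3.4.** *Let $Z$ be a nonempty closed subset of the closed unit ball $D$ of $\ell_2$, and let $H=\ell_2\oplus L_2(0,1)$. In each of the following cases, there are a bounded closed convex set $C\subset H$ containing $0$ and a uniformly continuous $T:C\to C$ with $F(T)=Z\times\{0\}$ and the stated property.*

(a) *Given $\kappa_n\in[0,1]$ and $\tau_n\ge0$ with $\liminf\tau_n/(1-\kappa_n)>0$, inequality* (1.1) *holds with $\gamma_n=0$ for all large $n$.*

(b) *Given a bounded nondecreasing $\omega:(0,\infty)\to(0,\infty)$ such that $\omega(r)/\sqrt r$ is nonincreasing and $\int_0^1\omega(r)^2\,dr/r=\infty$, inequality* (1.3) *holds with $\varepsilon_n=O(2^{-n})$.*

*In particular, $F(T)$ can be nonempty and bounded and contain no point nearest to $0$.*

*Proof.* First, we construct mappings of the nonnegative unit vectors of $L_2(0,1)$. For such a vector $X$, put $\Gamma_X(s)=\int_s^1X^2$. For nonnegative Borel functions $g$, a change of variables gives

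$$\int_s^1g(\Gamma_X)X^2=\int_0^{\Gamma_X(s)}g.\tag{3.3}$$

Let $f\ne\mathrm{id}$ be an increasing homeomorphism of $[0,1]$ that is locally Lipschitzian on $(0,1)$. Put

$$\psi_n=\sqrt{(f^n)'},\qquad SX=\psi_1(\Gamma_X)X.$$

By (3.3), $\Gamma_{SX}=f\circ\Gamma_X$. Since $\Gamma_X$ determines $X$, it follows that $S^nX=\psi_n(\Gamma_X)X$. The mapping $S$ has no fixed point, because $\Gamma_X$ takes every value in $[0,1]$.

If $\psi$ is Lipschitzian, then so is $X\mapsto\psi(\Gamma_X)X$, since $|\Gamma_X-\Gamma_Y|\le2\|X-Y\|$. By (3.3), this mapping differs from $S$ at every point by $\|\psi-\psi_1\|_{L_2}$ in norm. Thus $S$ is a uniform limit of Lipschitzian mappings, and is uniformly continuous.

Next, we define $T$. For $0<\lambda\le1$, let

$$C=D\times\{x\in L_2(0,1):x\ge0,\ \|x\|\le\lambda\}.$$

For $(t,x)\in C$, put

$$\rho=\min\{\lambda,\operatorname{dist}(t,Z)\},\qquad\tilde x=x+(\rho-\|x\|)_+\mathbf 1,\qquad X=\tilde x/\|\tilde x\|,$$

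with $X=\mathbf 1$ if $\tilde x=0$. Set $T(t,x)=(t,\rho SX)$. Then $T^n(t,x)=(t,\rho S^nX)$ and $F(T)=Z\times\{0\}$.

Take a second point $(t',y)\in C$, at distance $d$ from $(t,x)$, with associated $\rho',\tilde y,Y$. Put $m=\max\{\rho,\rho',\|x\|,\|y\|\}\le1$. The cases $d=0$ and $m=0$ are trivial in what follows, so we exclude them. We have $\|\tilde x-\tilde y\|\le3d$, and positivity gives $m/\sqrt2\le\max\{\|\tilde x\|,\|\tilde y\|\}\le m$. Consequently,

$$0\le x\le mX,\qquad0\le y\le mY,\qquad\|X-Y\|\le r:=9d/m.\tag{3.4}$$

Also $\|\rho SX-\rho'SY\|\le d+m\|SX-SY\|$. Treating small $m$ and $m$ bounded away from zero separately shows that $T$ is uniformly continuous.

It remains to choose $f$ and $\lambda$ and to estimate

$$Q_n=\langle\rho S^nX-\rho'S^nY,x-y\rangle.$$

(a) For large $n$ we have $\tau_n>0$, and we can fix $\lambda$ so that $32\lambda^2(1-\kappa_n)\le\tau_n$ for all such $n$. Choose $1/2>\delta_1>\delta_2>\dots\to0$ with $16\sqrt{\delta_n}\le\tau_n$ for large $n$. Put $\alpha_0=1/2$, $\alpha_{-k}=\delta_k$ and $\alpha_k=1-\delta_k$. Let $f$ be affine between consecutive nodes, with $f(\alpha_k)=\alpha_{k+2}$ for all $k\in\mathbb Z$.

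Then $f^n(\delta_n)=1-\delta_n$. The Cauchy–Schwarz inequality on $[0,\delta_n]$ and $[\delta_n,1]$ gives $\int_0^1\psi_n\le2\sqrt{\delta_n}$. By positivity, (3.3) and (3.4),

$$Q_n\le\langle S^nX,X\rangle+\langle S^nY,Y\rangle=2\int_0^1\psi_n\le\tau_n/4.$$

Let $\Delta=(I-T^n)(t,x)-(I-T^n)(t',y)$. Since $\|\Delta\|\le4\lambda$,

$$2\langle\Delta,(t-t',x-y)\rangle=2\|x-y\|^2-2Q_n\ge-\tau_n/2\ge(1-\kappa_n)\|\Delta\|^2-\tau_n.$$

This is (1.1) with $\gamma_n=0$.

(b) Take $\lambda=1$. The symbol $\lesssim$ will hide constants depending only on $\omega$. The function $\Lambda(u)=\int_u^1\omega(v)^2\,dv/v$ is a decreasing bijection from $(0,1]$ onto $[0,\infty)$. Define

$$g_n(u)=\Lambda^{-1}(4^{-n}\Lambda(u)),\qquad f(u^2)=g_1(u)^2,\qquad f(0)=0.$$

Then $g_n(u)\ge u$ and $f^n(u^2)=g_n(u)^2$. With $h(u)=\omega(u)/u$, differentiation gives

$$\frac{ug_n'(u)}{g_n(u)}=4^{-n}\frac{\omega(u)^2}{\omega(g_n(u))^2}\le1,\qquad\chi(u):=\psi_n(u^2)=2^{-n}\frac{h(u)}{h(g_n(u))}.$$

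The assumptions on $\omega$ imply that $h$ is locally Lipschitzian, with $-1\le uh'/h\le-1/2$ almost everywhere. Hence $|u\chi'/\chi|\le1$ almost everywhere, and

$$\chi(u)\lesssim2^{-n}\frac{\omega(u)}u,\qquad|\chi(u)-\chi(v)|\le\chi(u)\frac{|u-v|}{\min\{u,v\}}.\tag{3.5}$$

Put $p=\sqrt{\Gamma_X}$ and $q=\sqrt{\Gamma_Y}$. By (3.4), $|p-q|\le r$. Let $s_0$ be the least $s\in[0,1]$ with $p(s)\le2r$. We split the integral $Q_n$ at $s_0$.

On $[s_0,1]$, both $p$ and $q$ are at most $3r$. By positivity and (3.3)–(3.5), this interval contributes at most

$$m^2\int_{s_0}^1\bigl(\chi(p)X^2+\chi(q)Y^2\bigr)\le4m^2\int_0^{\min\{1,3r\}}u\chi(u)\,du\lesssim2^{-n}m^2r\,\omega(r).$$

On $[0,s_0)$, if this interval is nonempty, we have $p>2r$ and $q\ge p/2\ge r$. Write

$$\rho S^nX-\rho'S^nY=\rho(\chi(p)-\chi(q))X+\chi(q)(\rho X-\rho'Y).$$

Since $\omega(u)^2\le\omega(r)^2u/r$ for $u\ge r$, (3.3) and (3.5) bound the $L_2(0,s_0)$ norm of the first term by a constant times

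$$2^{-n}mr\Bigl(\int_{2r}^1\omega(u)^2u^{-3}\,du\Bigr)^{1/2}\le2^{-n}m\,\omega(r).$$

The second term satisfies the same bound up to a constant, because $\chi(q)\lesssim2^{-n}\omega(r)/r$ and $\|\rho X-\rho'Y\|\le d+mr\le2mr$.

We now use $\|x-y\|\le d$, $mr=9d$ and $\omega(r)\le3m^{-1/2}\omega(d)$ to obtain

$$Q_n\lesssim2^{-n}dm\,\omega(r)\lesssim2^{-n}d\,\omega(d).$$

The left side of (1.3) equals $\|t-t'\|^2+Q_n$, so (b) follows.

Finally, let $Z$ consist of the vectors $(\frac12+\frac1{2k})\mathbf e_k$, $k\in\mathbb N$, where $\{\mathbf e_k\}$ is the standard basis of $\ell_2$. This set is closed and has no element of least norm. ∎

For example, let $\omega(r)=(\log(e/r))^{-\beta}$ on $(0,1]$ and $\omega(r)=1$ for $r>1$, where $\beta\ge0$. The conclusion of Theorem 3.1 holds for all continuous mappings satisfying (1.3), on all closed convex domains, exactly when $\beta>1/2$.

## 4 Applications

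We specialize the equilibrium problem to the minimization of a proper, convex, lower semicontinuous function $\zeta:C\to\mathbb R\cup\{+\infty\}$.

**Theorem 4.1.** *Let $B$, $M$ and $T_i$ be as in Theorem 3.1, and suppose that*

$$\Omega=\bigcap_{i=1}^\infty F(T_i)\cap VI(H,B,M)\cap\operatorname{Argmin}_C\zeta\ne\emptyset.$$

*Run the scheme of Theorem 3.1 with $Ux=\operatorname{argmin}_{y\in C}\{\zeta(y)+\frac12\|y-x\|^2\}$. Then $x_n\to P_\Omega x_1$ strongly.*

*Proof.* The proximity operator $U$ is nonexpansive, and its fixed points are the minimizers of $\zeta$ (see [16]). These are the only properties of $U$ used in the proof of Theorem 3.1. ∎
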